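# Unconditional Limits of Crystal Structure Prediction: A Universal Periodic Table of Hard Spheres

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant graph neural networks (EGNNs) are used to predict the structure, energy and stability of crystals. Cao, Song, Zhang and Zhao placed constant-depth crystalline EGNNs in uniform $\mathsf{TC}^0$, which leaves open whether any of these tasks is beyond them. We prove worst-case impossibility results for all three tasks, already for hard spheres in $\mathbb R^3$.

We construct one finite list of radii for which some chemical formula has no periodic densest packing, it is undecidable whether a given formula has one, and no computable function bounds the size of the unit cell. The hardness survives finite precision. For a formula with $n$ atoms, written in binary, approximating the optimal volume to within $1/\mathrm{poly}(n)$ is $\mathsf{NEXP}$-hard, and computing it to $n$ bits requires time $2^{n^{\Omega(1)}}$. These statements hold on an open set of radii.

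When the species are part of the input, the stability of a given crystal is undecidable, and EGNNs that predict crystallization need size $2^{n^{\Omega(1)}}$ for every choice of weights. The proofs turn the holes of the face-centered cubic packing into a computing device, and show that every error in the computation costs a fixed amount of volume.

## 1 Introduction

Crystal structure prediction (CSP) asks for the best arrangement of the atoms in a chemical formula. EGNNs now play a central part in it: they generate unit cells from formulas [JHL+23], estimate energies, and screen candidates for stability [MBS+23].

Cao, Song, Zhang and Zhao [CSZZ25] asked what limits these models. They proved that a crystalline EGNN of constant depth, linear width and polynomial precision can be simulated in uniform $\mathsf{TC}^0$. This is an upper bound on the model, and it identifies no crystal problem that the model fails to solve. An $\mathsf{NP}$-hardness result would not fill the gap unconditionally, since $\mathsf{NP}$ is not known to differ from uniform $\mathsf{TC}^0$. We therefore study the following question:

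> *Is there a crystal prediction task that EGNNs provably cannot perform, even with more depth, width and precision?*

Earlier hardness results for CSP place the atoms on prescribed sites, and the undecidability results also take the interaction as part of the input [ADGP21, ADGP22, NE26]. In a material, the atoms move freely and the periodic table is fixed. Only the formula varies. We work in this setting with the simplest interaction: atoms are balls that may not overlap. CSP is then Kepler's problem for a mixture of given composition.

**Contributions.** We prove the following results.

- **A universal periodic table (Theorem 5.1).** For one fixed list of radii, CSP from the formula is undecidable, and its finite-precision versions are intractable.
- **Undecidability of stability (Theorem 5.2).** No algorithm decides whether a given hard-sphere crystal is a ground state at given chemical potentials. No composition is prescribed here.
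- **Lower bounds for EGNNs (Theorem 5.3).** We obtain unconditional lower bounds, including one that allows arbitrary weights, any depth, and randomized iterative sampling.

All three follow from a quantitative simulation of local rules by hard spheres (Theorem 4.6).

**Roadmap.** Section 2 reviews earlier work, and Section 3 gives definitions and quoted results. Section 4 builds the simulation. Section 5 proves the main theorems, and Section 6 concludes.

## 2 Related Work

**Hardness of CSP.** Adamson, Deligkas, Gusev and Potapov proved $\mathsf{NP}$-hardness of removing ions optimally from a given arrangement [ADGP21]. They also proved hardness and undecidability of periodic energy minimization on $\mathbb Z^d$, with pair potentials supplied in the input [ADGP22]. Navarro and Emmerich [NE26] treat identical ions on given candidate positions. For lattice models with fixed rules, Gottesman and Irani [GI09] encode an instance in the system size, and [AI22, WC22] prove hardness of computing many digits of the energy density. Our precision bounds follow the same pattern. In our setting, however, both the lattice and the rules must emerge from the radii.

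**Packings of unequal balls.** Hales [Hal98, Hal05] solved the problem for equal balls, and we use his theorem together with its equality case. Mixtures of given composition have been explored by numerical search over periodic cells [HST12]. Radin [Rad85] obtained nonperiodic ground states from tilings by designing the interaction. Whether sizes alone can force nonperiodicity was asked for triangulated disk packings in [FHS21, Fer23]. We do not address those planar questions.

**Borrowed techniques.** Demaine, Fekete and Lang [DFL10] encode numbers in small changes of the radii of circles that nearly fill a pocket. Undecidability of coloring periodic graphs is due to Burr [Bur84]. We make local statistics independent of a coloring by permuting the colors, as in the zero-knowledge protocol of Goldreich, Micali and Wigderson [GMW91]. Our universal tile set uses the macro-tiles of Durand, Romashchenko and Shen [DRS12].

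## 3 Preliminary

Section 3.1 defines the prediction tasks. Sections 3.2 and 3.3 recall EGNNs and Wang tiles. Section 3.4 gives the form of Kepler's theorem that we need.

### 3.1 Hard-Sphere Crystals

**Definition 3.1 (Table, packing, crystal).** A *table* is a finite list of species $s$ with radii $r_s>0$. A *packing* is a family of balls of these species in $\mathbb R^3$ with disjoint interiors. The *density* $\lambda_s$ is the limiting number of balls of species $s$ per unit volume in $[-R,R]^3$, when this limit exists.

A *crystal* is a packing invariant under a lattice of rank three. As in [CSZZ25], it is described by atom features $A$, fractional coordinates $F$ and a lattice matrix $L$.

**Definition 3.2 (Structure prediction).** A *formula* is a vector $c=(c_s)$ of nonnegative integers, with $n=\sum_s c_s>0$ atoms. A packing has *composition* $c$ and *volume* $v$ if $\lambda_s=c_s/(nv)$ for all $s$. Let $v^*(c)$ be the infimum of these volumes. A packing that attains it is *densest*. The formula *crystallizes* if some densest packing is a crystal.

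Thus $v$ is the volume per atom, which is also the zero-temperature enthalpy per atom at unit pressure. Only the proportions in $c$ matter, so we also allow rational vectors as compositions.

**Definition 3.3 (Stability).** Given a table and chemical potentials $\mu_s>0$, a crystal is *stable* if no packing has a larger value of $\sum_s\mu_s\lambda_s$.

### 3.2 Equivariant Graph Neural Networks

An EGNN in the sense of [JHL+23, CSZZ25] embeds the atom features as vectors $h_i$ and applies $q$ layers of the form
$$h_i\leftarrow h_i+\phi_{\rm upd}\Big(h_i,\sum_j\phi_{\rm msg}\big(h_i,h_j,L^\top L,\psi(f_i-f_j)\big)\Big).$$
Here $\psi$ lists Fourier features, the maps $\phi$ are constant-depth MLPs, all widths are at most $d$, and arithmetic uses $p$ bits. A *predictor* applies an EGNN $S$ times, with polynomial-time processing between and after the calls. It may use random bits, as a diffusion sampler does.

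**Fact 3.4 (Circuit simulation, from [CSZZ25]).** For any weights, a predictor on $n$ atoms is computed by a Boolean circuit of size $\mathrm{poly}(n,q,d,p,S)$, which can be constructed from the weights in polynomial time.

This follows by composing the layer circuits of [CSZZ25], with their size parameter replaced by $\max(n,d,p)$.

### 3.3 Wang Tiles

**Definition 3.5 (Tiles and marks).** A *tile set* $\mathcal W$ is a finite set of unit squares with colored sides. An assignment of tiles to a rectangle in $\mathbb Z^2$ is *valid* if adjacent sides match. A *tiling* is a valid assignment to all of $\mathbb Z^2$. It has *period* $k$ if it is invariant under $k\mathbb Z^2$. A *mark* is a subset $M_j\subseteq\mathcal W$, which we identify with its indicator function.

**Fact 3.6 ([Ber66, GK72, Jea10]).** From a Turing machine one can compute in polynomial time a tile set that tiles the plane, and that has a periodic tiling if and only if the machine halts on the empty input.

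The reduction in [Jea10] superposes a fixed tile set with the tiles of the transition table. Adding an aperiodic tile set with new colors ensures that some tiling always exists.

### 3.4 Stationary Packings and Kepler's Theorem

A random packing is *stationary* if its law is translation invariant. We then write $\lambda_s$ for the *intensity* of species $s$, the expected number of its balls per unit volume. Every packing with densities yields a stationary packing with the same $\lambda_s$: translate it by a uniform point of $[-R,R]^3$ and take a subsequential limit. For a crystal we use a uniform translate modulo its lattice.

All sets and maps that we derive from a packing commute with translations. We use the mass transport principle, which says that the mass sent per unit volume equals the mass received. In particular, injective maps preserve intensity.

The *density* of a random set $\mathcal D\subseteq\mathbb R^3$ is $D=\Pr[\operatorname{dist}(0,\mathcal D)\le1]$. Any fixed neighborhood of $\mathcal D$ has density $O(D)$, and the balls in it have intensity $O(D)$.

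A *Barlow packing* is a close-packed stack of hexagonal layers of unit balls. Examples are the face-centered cubic (fcc) and hexagonal close (hcp) packings. A packing of unit balls is *saturated* if no unit ball can be added.

**Fact 3.7 (Hales).** For every saturated packing of unit balls there is a function $g\ge0$ on its centers with the following properties.

1. $\sum_{|x|\le R}(4\sqrt2+g(x))\le\frac43\pi R^3+O(R^2)$.
2. For each $\eta>0$ there is $\eta'>0$, independent of the packing, such that if $g(x)<\eta'$, then twelve centers lie within $\eta$ of an fcc or hcp kissing arrangement around $x$.

Moreover, a nonempty packing in which every ball has one of these two kissing arrangements is a Barlow packing.

Here $g$ is a positive multiple of $8\,\mathrm{pt}-\sigma$, where $\sigma$ is Hales's score. Item 1 follows from Lemma 1.5, Theorem 1.6 and the proof of Lemma 1.2 in [Hal98]. Item 2 is Theorem 1.7 there, combined with continuity of $\sigma$ on the compact space of decomposition stars. See also [Hal05, §1]. The last sentence is in [Hal12, §1.3].

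Our tables contain one species $H$ of radius $1$, the *host*. The other balls are *guests*. A point $x$ is *$\eta$-good* if there is a Barlow packing such that, in $B(x,20)$, every host center is within $\eta$ of one of its centers and conversely.

**Lemma 3.8 (Kepler's bound with defects).** For every $\eta>0$ there is $C$ such that, in every stationary packing, the set of points that are not $\eta$-good has density at most $C\Lambda_0$, where
$$\Lambda_0:=1-4\sqrt2\,\lambda_H .$$

The proof is in Appendix A.

## 4 Computation with Hard Spheres

Section 4.1 describes four kinds of guests and their contacts. Section 4.2 perturbs their radii to enforce local rules. Section 4.3 encodes Wang tiles so that the formula does not depend on the unknown tiling.

### 4.1 Basic Building Blocks

The centers of a Barlow packing divide space into regular tetrahedra and octahedra of edge $2$. Each center lies in eight tetrahedra and six octahedra. We call the triangular faces *windows*. A window has type OT, OO or TT according to the two cells it separates. A layer whose two neighbors are mirror images has TT windows on half of its triangles. Where there is no such layer, the packing is fcc and all windows have type OT.

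Center an OT window at the origin, with hosts $B_1,B_2=(1/\sqrt3,\pm1,0)$ and $B_3=(-2/\sqrt3,0,0)$. We define four guest balls by tangency. Decimals are rounded.

| Kind | Tangent to | Center | Radius |
|---|---|---|---|
| $O$ | six hosts | $(0,0,-\sqrt{2/3})$ | $r_O=\sqrt2-1$ |
| $T$ | four hosts | $(0,0,1/\sqrt6)$ | $r_T=\sqrt{3/2}-1$ |
| $W$ | $O,B_1,B_2,B_3$ | $(0,0,-0.22573)$ | $r_W=0.17656$ |
| $Z$ | $W,T,B_1,B_2$ | $(0.06895,0,0.06660)$ | $r_Z=0.12379$ |

The tangency conditions reduce to a linear equation for $W$ and a quadratic one for $Z$. By symmetry, each octahedron has one $O$ site and eight $W$ sites, each tetrahedron has one $T$ site, and each OT window has three $Z$ sites.

**Lemma 4.1 (Location of the guests).** Let $\eta$ be small. Consider a region in which the hosts are within $\eta$ of a Barlow packing, and suppose each guest of kind $X$ has radius within $\eta$ of $r_X$. The following hold away from the boundary of the region, with positions correct up to $O(\eta)$.

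1. Every $O$ ball is at an $O$ site.
2. If all $O$ sites are filled, every $T$ ball is at a $T$ site.
3. If all $T$ sites are also filled, every $W$ ball is at a $W$ site.
4. If all $W$ sites are also filled, every $Z$ ball contains the center of an OT or TT window in its interior. At an OT window it is at a $Z$ site.

Furthermore, take the exact fcc packing with all $O,T,W$ sites filled and one $Z$ site filled in each window. This is a packing, and the only contacts of guests are those in the table.

The proof is in Appendix B.1.

In fcc, the $T$ sites form a scaled copy of $\mathbb Z^3$. The $O$ sites are the centers of the *even cubes* $x+\{0,1\}^3$, where $x_1+x_2+x_3$ is even. The hosts are the centers of the other cubes. A chain of contacts $O$–$W$–$Z$–$T$ joins the center of each even cube to its corner in each direction $a\in\{\pm1\}^3$. These chains will carry the information.

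Give each guest $X$ the radius $r_X-\delta_X$ and a displacement $u_X$. Set $\delta=u=0$ for hosts. For a contact with unit vector $n_{XY}$ from $X$ to $Y$, define the *gap*
$$g_{XY}=\delta_X+\delta_Y+n_{XY}\cdot(u_Y-u_X).$$
For small displacements, the true clearance lies between $g_{XY}$ and $g_{XY}+O(|u_Y-u_X|^2)$.

**Lemma 4.2 (Contact identities).** There are positive algebraic constants $c_W,c_T,c_Z,\beta'$ and $\kappa\in(1/2,1)$ with the following property. For $\varepsilon>0$ define the *sizes*
$$o=\delta_O/\varepsilon,\qquad w=-c_W\delta_W/\varepsilon,\qquad \tau=c_T\delta_T/\varepsilon,\qquad z=-c_Z\delta_Z/\varepsilon .$$

(a) With $U=u_O/(\sqrt3\varepsilon)$, the six host gaps of $O$ are $\varepsilon(o\pm\sqrt3U_k)$.

(b) In direction $a$, the quantity $\varepsilon(o-a\cdot U-w)$ is a positive combination of $g_{OW}$ and the three host gaps of $W$. Those three gaps determine $u_W$. We call $W$ *seated* if they vanish.

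(c) Number the windows of a $T$ ball $0,\dots,3$. Its gap to the host opposite window $i$ is a fixed positive multiple of $\varepsilon G_i$. As $u_T$ varies, $(G_i)$ ranges over all quadruples with $\sum_iG_i=(1+\kappa)\tau$.

(d) The $Z$ sites of window $i$ can be indexed by $j\ne i$ so that, if $W$ is seated and $Z$ is at site $j$, then
$$\varepsilon(w+\tau-z-G_i-\beta'G_j)$$
is a positive combination of the four gaps of $Z$. Any three of these gaps can be made zero by the choice of $u_Z$.

All coefficients are absolute constants.

*Proof.* Part (a) holds because the hosts of $O$ lie along the coordinate axes.

For (b), put $e=a/\sqrt3$ and $\gamma=n_{WB_k}\cdot e\approx0.19$. The three vectors $n_{WB_k}$ are independent and sum to $3\gamma e$. Hence
$$g_{OW}+\frac1{3\gamma}\sum_kg_{WB_k}=\delta_O-e\cdot u_O+(1+1/\gamma)\delta_W .$$
Take $c_W=1+1/\gamma$. A seated ball has $u_W=\delta_We/\gamma$.

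The center of $Z$ is interior to the tetrahedron $WTB_1B_2$. So any three of its contact normals are independent, and there are positive weights with $\sum_Y\omega_Yn_{ZY}=0$. With $c_Z=\sum_Y\omega_Y$, we get
$$\sum_Y\omega_Yg_{ZY}=c_Z\delta_Z+\omega_W(\delta_W-n_{WZ}\cdot u_W)+\omega_T(\delta_T-n_{TZ}\cdot u_T).$$
Put $\gamma'=n_{WZ}\cdot e\approx0.97$, and scale the weights so that $\omega_W=(1+\gamma)/(\gamma'-\gamma)$. For seated $W$, the middle term is then $\varepsilon w$.

Let $f_0,\dots,f_3$ be the unit vectors from $T$ to its windows. Its hosts lie in the directions $-f_i$, so its host gaps $g_i=\delta_T+f_i\cdot u_T$ are subject only to $\sum_i g_i=4\delta_T$. At site $j$ of window $i$ we have $n_{TZ}=\alpha f_i+\beta f_j$, where $\alpha\approx1.050$ and $\beta\approx0.210$. Therefore
$$\delta_T-n_{TZ}\cdot u_T=(1+\alpha+\beta)\delta_T-\alpha g_i-\beta g_j .$$
Parts (c) and (d) follow with $c_T=\omega_T(1+\alpha+\beta)$, $G_i=\omega_T\alpha g_i/\varepsilon$, $\beta'=\beta/\alpha$, and $\kappa=4\alpha/(1+\alpha+\beta)-1\approx0.859$. ∎

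### 4.2 Simulation of Local Rules

We label the corner $x+(b+\mathbf 1)/2$ of the cube $x+\{0,1\}^3$ by $b\in\{\pm1\}^3$. The labels $(+,+,+)$ and $(+,+,-)$ are *special*, and the other six are *ordinary*. Each point of $\mathbb Z^3$ lies in four even cubes, and is a special corner of exactly one of them.

**Definition 4.3 (Cube system).** A *cube system* has an even modulus $m\ge4$, letters $t\in[Q]$ with positions $\operatorname{pos}(t)\in(\mathbb Z/m)^3$, and distinct *patterns* $\pi_1,\dots,\pi_P:\{\pm1\}^3\to[Q]$. Each pattern satisfies $\operatorname{pos}(\pi_i(b))=x_i+(b+\mathbf 1)/2$ for some $x_i$ with even coordinate sum.

A *solution* assigns to each $x\in\mathbb Z^3$ a letter of position $x\bmod m$, so that every even cube shows a pattern.

Nonnegative weights $(p_i),(q_t)$ are *balanced* if $\sum_ip_i=1$ and $\sum_{i:\pi_i(b)=t}p_i=q_t$ whenever the coordinate sums of $\operatorname{pos}(t)$ and $(b+\mathbf 1)/2$ have the same parity.

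**Definition 4.4 (Table of a cube system).** Put $K=100PQ$, $y=(9,8,6)$ and $\varepsilon=\xi/K^2$, where $\xi>0$ is a small absolute constant. The table consists of the host and the following guests.

| Species | Size |
|---|---|
| $O_i$ | $o_i=17K+iQ$ |
| $W_{i,b}$ | $w_{i,b}=o_i-K\,b\cdot y$ |
| $T_t$ | $\tau_t=200K+t$ |
| $Z_{i,b}$, $b$ ordinary | $z_{i,b}=w_{i,b}+\tau_{\pi_i(b)}$ |
| $Z_{i,b}$, $b$ special | $z_{i,b}=w_{i,b}-\kappa\tau_{\pi_i(b)}$ |

Each size determines a nominal radius $r_X-\delta_X$ through Lemma 4.2. The actual radius is any number in the open interval of length $\xi\varepsilon$ just below the nominal one.

Balanced weights define a *balanced composition*. It contains one host, $p_i$ of each of $O_i,W_{i,b},Z_{i,b}$, and $q_t$ of $T_t$.

Distinct species have distinct radii. Dyadic radii with $O(\log K)$ bits can be computed in polynomial time. Balanced weights satisfy $\sum_tq_t=2$, so a balanced composition has $20$ atoms per host. By Lemma 3.8, its volume is at least
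$$v_0:=4\sqrt2/20 .$$

The values of $b\cdot y$ are $\pm23,\pm11,\pm7,\pm5$, and the special labels give $23$ and $11$. Hence the numbers $w_{i,b}$ are distinct multiples of $Q$. The special ones are below $7K$, and the ordinary ones lie in $[10K,41K]$.

**Lemma 4.5 (Solutions give packings).** Every solution gives a packing with fcc hosts, in which a point with letter $t$ holds $T_t$, and an even cube with pattern $\pi_i$ holds $O_i$ and all the balls $W_{i,b},Z_{i,b}$. Every period of the solution is a period of the packing.

*Proof.* Displace each $O$ ball by $U=Ky$. Its host gaps are positive because $9\sqrt3<17$. Seat $W_{i,b}$ in direction $b$. Then $g_{OW}=0$ by Lemma 4.2(b).

At each $T$ ball, let window $0$ be the special one. Choose $G_0=(1+\kappa)\tau$ and $G_1=G_2=G_3=0$. In window $k$, put the $Z$ ball at a site $j\notin\{0,k\}$, chosen by a fixed rule. The expression in Lemma 4.2(d) vanishes, so all four gaps of $Z$ can be made zero.

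All gaps are now nonnegative, so no contact becomes an overlap. All other pairs involving a guest had clearance at least an absolute constant, by Lemma 4.1. They remain disjoint, because radii and centers change by $O(K\varepsilon)$. ∎

The converse is the main step. Call an object *clear* of a set if it is at distance more than $20$ from that set. The position of a $T$ ball is the position of its letter.

**Theorem 4.6 (Packings give solutions).** For every cube system there are a constant $C$ and computable integer linear forms $\Lambda_1,\dots,\Lambda_{10}$ in the intensities, all vanishing on balanced compositions, such that the following holds. Every stationary packing has a *defect set* $\mathcal D$, of density $D$, with two properties.

(a) For $0<\theta\le C^{-2}$,
$$\sum_{j=0}^{10}\theta^j\Lambda_j\ge\theta^{10}D/C .$$

(b) Let $V$ be a $T$ ball clear of $\mathcal D$. Within distance $5$ of $V$, the hosts are close to fcc and all $O$ and $T$ sites are filled. These $T$ sites can be identified isometrically, up to scale, with points of $\mathbb Z^3$, so that the letters obey the rules of a solution and each $O_i$ ball is surrounded by $\pi_i$.

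*Proof.* Let $\mathcal D_0$ be the set of points that are not $\xi\varepsilon$-good. Lemma 3.8 gives $\Lambda_0\ge D_0/C$. We enlarge this set in ten steps.

In step $j$, we attach a bounded nonnegative integer, the *slack*, to certain local objects clear of $\mathcal D_{j-1}$. The total slack per unit volume will be $\Lambda_j+O(D_{j-1})$. Let $\mathcal D_j$ consist of the closed $20$-neighborhood of $\mathcal D_{j-1}$ and the objects of positive slack. Then, for a suitable $C$,
$$\Lambda_j\ge D_j/C-CD_{j-1}.$$
Multiplying by $\theta^j$ and summing proves (a), with $\mathcal D=\mathcal D_{10}$.

In each step, all earlier slacks vanish near the objects considered. A sum such as $\sum_Ww$ runs over species and is weighted by their intensities.

**Steps 1–3: the sites are filled.** Apply Lemma 4.1(1)–(3) in turn. Give a site slack $1$ if it is empty and $0$ otherwise. There are one octahedron and two tetrahedra per host, and a site holds at most one ball. So we take
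$$\Lambda_1=\lambda_H-\lambda_O,\qquad \Lambda_2=2\lambda_H-\lambda_T,\qquad \Lambda_3=8\lambda_H-\lambda_W .$$

**Step 4: the stacking is cubic.** The slack of a window is the number of adjacent tetrahedra minus the number of $Z$ balls containing its center. By Lemma 4.1(4), it is nonnegative, and it is positive at every TT window. Take $\Lambda_4=8\lambda_H-\lambda_Z$.

Where these slacks vanish, the stacking is fcc and every chain $O$–$W$–$Z$–$T$ is complete. All displacements are $O(K\varepsilon)$, and $K^2\varepsilon^2=\xi\varepsilon$. Hence every gap, computed from the nominal radii, is at least $-O(\xi\varepsilon)$. The implied constants are absolute. We fix $\xi$ so that every error $O(\xi)$ below is smaller than $1/100$.

**Step 5: the $W$ balls are seated.** For an $O$ ball and a pair of opposite directions $\pm a$, the slack is $2o-w_a-w_{-a}$. By Lemma 4.2(b), this integer is at least $-O(\xi)$, so it is nonnegative. Take $\Lambda_5=8\sum_Oo-\sum_Ww$.

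If the slack is zero, all eight gaps involved are $O(\xi\varepsilon)$ in absolute value. Both $W$ balls are then seated up to this error, so Lemma 4.2(d) applies with error $O(\xi\varepsilon)$. Moreover,
$$w_a=o-a\cdot U+O(\xi).\tag{1}$$

**Step 6: the pattern indices agree.** Suppose the three balls of Step 5 are $O_i$, $W_{i',b'}$ and $W_{i'',b''}$. Zero slack means
$$(2i-i'-i'')Q+K(b'+b'')\cdot y=0 .$$
The first term is smaller than $K$ in absolute value, so $i'+i''=2i$. The new slack is $i'^2+i''^2-2i^2=(i'-i'')^2/2$, and $\Lambda_6=\sum_Wi^2-8\sum_Oi^2$. Zero slack gives $i'=i''=i$.

**Step 7: each cube is labeled correctly.** Let $W_{i,b(a)}$ lie in direction $a$ from $O_i$, and put $\bar U=U/K$. By Lemma 4.2(a) and (1),
$$\|\bar U\|_\infty<10,\qquad a\cdot\bar U=b(a)\cdot y+O(\xi).$$
If $a\ne a'$, then $(a+a')\cdot\bar U<40$. So at most one direction has the label $(+,+,+)$, whose value is $23$. The slack of the $O$ ball is $1$ minus the number of such directions. Take $\Lambda_7=\lambda_O-\sum_i\lambda_{W_{i,(+,+,+)}}$.

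Suppose the slack is zero. After reflecting coordinates, $\bar U_1+\bar U_2+\bar U_3=23+O(\xi)$, so each $\bar U_k$ lies in $(2,10)$. Changing one sign of $a$ shows that $\bar U_k$ is within $O(\xi)$ of a subset sum of $\{9,8,6\}$, and hence of $9$, $8$ or $6$. Three of these numbers sum to $23$ only when they are distinct. Thus $\bar U$ is, up to $O(\xi)$, a signed permutation of $y$. Since $b\mapsto b\cdot y$ is injective, $a\mapsto b(a)$ is a symmetry of the cube.

**Step 8: each $T$ ball has one special $Z$ ball.** If window $i$ of a $T$ ball holds an ordinary $Z$ ball, Lemma 4.2(d) gives
$$G_i\le w+\tau-z+O(\xi)<32K .$$
Since $\sum_iG_i>200K$, at most three windows hold one. The slack is $3$ minus their number, and $\Lambda_8=3\lambda_T-\lambda_{Z\,\rm ord}$.

**Step 9: ordinary chains transmit letters.** In a window, let $\chi_W,\chi_Z\in\{0,1\}$ indicate whether its $W$ and $Z$ balls are ordinary. Define the slack as
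$$\chi_Z(w+\tau-z)+(\chi_W-\chi_Z)(w-8K).$$
The first term is an integer that is at least $-O(\xi)$, so it is nonnegative. The second is positive unless $\chi_W=\chi_Z$. By Step 8, the total is given by
$$\Lambda_9=\sum_{W\,\rm ord}(w-8K)+3\sum_T\tau-\sum_{Z\,\rm ord}(z-8K).$$

Let the window hold $Z_{i,b}$ next to $T_t$, and put $w'=w_{i,b}$ and $t'=\pi_i(b)$. Zero slack gives $\chi_W=\chi_Z$. In the ordinary case it also gives $(w-w')+(t-t')=0$. Since $Q$ divides $w-w'$ and $|t-t'|<Q$, we get $w=w'$ and $t=t'$.

**Step 10: special chains transmit letters.** By Step 9 and Lemma 4.2(d), the three ordinary windows of a $T$ ball have $G_i=O(\xi)$. The special window therefore has $G_0=(1+\kappa)\tau+O(\xi)$. In that window, Lemma 4.2(d) becomes
$$(w-w')-\kappa(t-t')\ge-O(\xi).$$
Since $1/2<\kappa<1$, either $w-w'\ge Q$, or $w=w'$ and $t\le t'$. So the slack $(w-w')-(t-t')$ is nonnegative, and it vanishes only if $w=w'$ and $t=t'$. Take
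$$\Lambda_{10}=\sum_{W\,\rm spec}w-\sum_Tt-\sum_{Z_{i,b}\,\rm spec}\big(w_{i,b}-\pi_i(b)\big).$$

The forms $\Lambda_1,\dots,\Lambda_8$ vanish on balanced compositions by counting and by $\sum_b b=0$. The last two vanish because each parity class contains three ordinary labels and one special label.

**Assembling the cubes.** Near $V$, each $O_i$ ball is now surrounded by $\pi_i$, up to a symmetry of the cube. Each $T$ ball receives a special label from exactly one of its four cubes. It remains to show that the symmetries of neighboring cubes agree.

Let $C_0,\dots,C_3$ be the cubes at a $T$ ball. Any two share exactly one edge, and complementary pairs give opposite edges. The same holds for the four even cubes $C_0',\dots,C_3'$ at its position in $(\mathbb Z/m)^3$. The map $\operatorname{pos}$ sends each $C_i$ isometrically onto some $C_j'$ and preserves corner labels.

Let $C_0$ and $C_0'$ be the cubes in which the corner is special. Then $C_0$ is the only cube sent to $C_0'$. Number the others so that $C_0\cap C_i$ is sent to $C_0'\cap C_i'$. The image of $C_i$ contains this edge and is not $C_0'$, so it is $C_i'$. Hence $C_i\cap C_j$ is sent to $C_i'\cap C_j'$, and opposite edges go to opposite edges.

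Thus $\operatorname{pos}$ agrees on all four cubes with a single isometry of $\mathbb Z^3$, reduced modulo $m$. Adjacent $T$ balls share a cube, so they give the same isometry modulo $m$. This proves (b). ∎

For a clear $T$ ball $V$ and $e\in\{\pm e_1,\pm e_2,\pm e_3\}$, let $S_eV$ be the adjacent $T$ ball of position $\operatorname{pos}(V)+e$. A *chart* at $V$ on a box $\mathcal B\subseteq\mathbb Z^3$ containing $0$ is a family $(V_x)_{x\in\mathcal B}$ of clear $T$ balls with $V_0=V$ and $V_{x+e}=S_eV_x$. Its letters obey the cube system, shifted by $\operatorname{pos}(V)$.

**Lemma 4.7 (Charts).** The $T$ balls with no chart on $\mathcal B$ have intensity $O(|\mathcal B|D)$. In a crystal with $D=0$ and $N$ atoms per cell, every $T$ ball has a chart on $\mathbb Z^3$, and its letters have period $N!$.

*Proof.* By Theorem 4.6(b), the maps $S_e$ commute and $S_{-e}$ inverts $S_e$, wherever they are defined. Define $V_x$ by moving along the three axes in order. If only clear balls are met, commutation shows that the result is a chart.

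Otherwise, either $V$ is not clear, or some $V_x$ is clear and has a neighbor that is not. Such balls have intensity $O(D)$, and $V\mapsto V_x$ is injective for each $x$. Summing over $x$ proves the first claim.

In a crystal with $D=0$, the defect set is empty. Each $S_e$ then permutes the at most $N$ classes of $T$ balls modulo the lattice. ∎

### 4.3 Simulation of Wang Tiles

A formula must specify the frequency of every pattern, but we do not know the frequencies of the tiles in a tiling. The next lemma hides all of them except those of the marks.

**Lemma 4.8 (Hiding the frequencies).** From a tile set $\mathcal W$ with at most two marks, one can compute in polynomial time a cube system and balanced compositions $c(f)$, affine in the parameters $f_j\in[0,1]$, with the following properties.

(a) Each slab of height $m$ in a solution encodes a tiling, with one tile for each $m\times m$ square. A valid patch on $[-3m,3m]^3$ determines a valid $3\times3$ array of tiles around the origin.

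(b) For each mark $M_j$ there is a set of *probe patterns*, all on one even cube of $[0,m)^3$. A square shows a probe pattern exactly when its tile is in $M_j$. In $c(f)$, these patterns have total weight $2f_j/m^3$, and the letters of position $0$ have total weight $2/m^3$.

(c) A tiling whose marks form periodic sets of densities $f_j$ gives a packing of composition $c(f)$ and volume $v_0$. If the tiling has period $k$, this packing is a crystal with $60m^3k^2$ atoms per cell.

(d) If all $k^2f_j$ are integers, then $3m^3k^2c(f)$ is an integer formula.

The proof is in Appendix B.2.

Call a $T$ ball of position $0$ an *anchor*. It is *sound* if it has a chart on $[-3m,3m]^3$. A sound anchor carries a tile and has four neighboring anchors $V_{\pm me_1},V_{\pm me_2}$. On sound anchors these moves commute, opposite moves are inverse, and neighboring tiles match.

Unsound anchors have intensity $O(D)$. Let $\lambda^{(j)}$ be the total intensity of the $O$ species of the probe patterns for $M_j$. By Lemmas 4.7 and 4.8(b), the sound anchors with mark $M_j$ have intensity
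$$\lambda^{(j)}+O(D).\tag{2}$$
An anchor with a chart on $[-3m,(R+3)m]^2\times[-3m,3m]$ *reads* a valid $R\times R$ array of tiles.

**Lemma 4.9 (Errors cost volume).** Let a stationary packing have composition $c(f)$ and volume $v$. Then $D\le C(v-v_0)/v$. Moreover, let $\Phi$ be an affine function of the marks, with coefficients bounded by $2$ and $\Phi(f)=0$. If $\Phi$ has average at least $\delta\in(0,1]$ on every $R\times R$ array read by an anchor, then
$$v\ge v_0+\delta/(CR^2).$$
The constant $C$ depends only on the marked tile set.

*Proof.* We have $\Lambda_0=(v-v_0)/v$, and the other forms vanish. So Theorem 4.6(a) bounds $D$.

Anchors have intensity $1/(10m^3v)$. Put $\zeta=R^2(v-v_0)$. By Lemma 4.7, all but a fraction $O(\zeta)$ of the anchors read an array. For each square of the array, the map from the reading anchor to the anchor of that square is injective. By (2) and Lemma 4.8(b), the fraction of anchors that read an array with mark $M_j$ in this square is $f_j+O(\zeta)$.

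Averaging $\Phi$ over anchors and squares gives $\delta-O(\zeta)\le\Phi(f)+O(\zeta)$. Hence $\delta=O(\zeta)$. ∎

To keep the table fixed, we pass the instance through the mark densities. Consider a program $\Pi$ that decides, within $t$ steps, whether four binary words of a given length at most $t$ are the side colors of a tile. Let $\mathcal W_\Pi$ be the tile set it defines.

**Lemma 4.10 (A universal tile set).** There is a tile set $\mathcal U$ with two marks such that, from $\Pi$ and $t$, one can compute in polynomial time an integer $\nu$ with $t\le\nu\le2^{O(|\Pi|)}t^{O(1)}$ and the following properties.

(a) Every tiling by $\mathcal W_\Pi$ gives a tiling by $\mathcal U$ whose marks are periodic, with densities $f_\nu=(1/\nu,1/\nu^2)$. Period $k$ becomes period $k\nu$.

(b) Put $\Phi_\nu=M_2-2M_1/\nu+1/\nu^2$, so that $\Phi_\nu(f_\nu)=0$. Let $R\ge40\nu^4$. Suppose $\Phi_\nu$ has average below $1/(8\nu^4)$ on a valid $R\times R$ array. Then the array is cut by a grid into $\nu\times\nu$ blocks, and its complete blocks encode a valid array of tiles of $\mathcal W_\Pi$.

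The proof is in Appendix B.3.

## 5 Main Results

We first treat prediction from a formula, then stability, and finally the consequences for EGNNs.

**Theorem 5.1 (A universal periodic table).** There is one table with rational radii for which the following hold.

(a) Some formula has densest packings, none of which is a crystal.

(b) It is undecidable whether a given formula crystallizes.

(c) Among the $n$-atom formulas that crystallize, no computable function of $n$ bounds the number of atoms in the smallest cell of a densest crystal.

(d) For an $n$-atom formula $c$ written in binary, it is $\mathsf{NEXP}$-hard to distinguish two cases: its $n$ atoms form the unit cell of a densest crystal of volume $v_0$, or $v^*(c)\ge v_0+n^{-7}$.

(e) For some $\gamma>0$, no deterministic algorithm computes $v^*(c)$ to within $2^{-n}$ in time $O(2^{n^\gamma})$.

The same statements hold for all radii in an open neighborhood of this table, with volumes measured in units of the cubed host radius.

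*Proof.* Apply Lemma 4.8 and Definition 4.4 to $\mathcal U$. This fixes the table and $m$. The guest radii may vary in open intervals, and the problem is invariant under scaling. This gives the last sentence.

**Parts (a)–(c).** Let $\mathcal W$ be a tile set from Fact 3.6. Let $\Pi$ be its lookup table, and put $c=3m^3\nu^2c(f_\nu)$. Since $\mathcal W$ tiles the plane, Lemmas 4.10(a) and 4.8(c) give a packing of composition $c$ and volume $v_0$. So $v^*(c)=v_0$, and it is attained. If $\mathcal W$ tiles periodically, it is attained by a crystal.

Conversely, take a densest crystal with $N$ atoms per cell. Lemma 4.9 gives $D=0$. By Lemma 4.7, each anchor reads a tiling by $\mathcal U$ of period $N!$. For every $R\ge40\nu^4$, Lemma 4.9 also shows that some anchor reads an $R\times R$ array on which $\Phi_\nu$ has average below $1/(8\nu^4)$. Taking $R$ much larger than $\nu N!$ and applying Lemma 4.10(b), we obtain a tiling by $\mathcal W$ of period $N!$.

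Thus $c$ crystallizes exactly when the machine in Fact 3.6 halts. This proves (a) and (b). A computable bound on $N$ would reduce halting to a finite search for a periodic tiling, which proves (c).

**A gap construction.** Fix a nondeterministic one-tape machine, an input $x$, and $\ell$ such that its computations on $x$ fit in a $2^\ell\times2^\ell$ tableau. Use tiles whose colors record two coordinates modulo $2^\ell$ and the local data of the tableau. Require each square with coordinates $[0,2^\ell)^2$ to be an accepting tableau for $x$. This tile set has a program of length $O(|x|+\log\ell)$ and running time $t=\mathrm{poly}(|x|,\ell)$, where $t\ge\ell$.

If $x$ is accepted, there is a tiling of period $2^\ell$. It gives a crystal of composition $c(f_\nu)$ and volume $v_0$, with $60m^3\nu^24^\ell$ atoms per cell.

If $x$ is rejected, there is no valid square array of side $2^{\ell+1}$. Lemmas 4.10(b) and 4.9, with $R=40\nu^42^\ell$, then give
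$$v^*(c(f_\nu))\ge v_0+\frac1{C\nu^{12}4^\ell}.\tag{3}$$
Here $C$ is fixed, because $\mathcal U$ is fixed.

**Part (d).** For a language in $\mathsf{NEXP}$, take $\ell=\mathrm{poly}(|x|)$. Scale $c(f_\nu)$ to have $n=60m^3\nu^24^\ell$ atoms. This formula is computable in polynomial time. By increasing $t$ we may assume $n\ge C$. The gap in (3) is then at least $n^{-7}$.

**Part (e).** The time hierarchy theorem [AB09] gives a language that is decidable in time $2^{2^k}$, but not in time $O(2^{2^{k/2}})$, on inputs of length $k$. Take $\ell=\Theta(2^k)$, so that $\ell\le\nu=2^{O(k)}$. Scale $c(f_\nu)$ to have $n=60m^3\nu^2$ atoms. For large $k$, the gap in (3) exceeds $2^{2-n}$. An algorithm as in (e) would therefore decide the language in time $2^{2^{O(\gamma k)}}$. This is impossible for small $\gamma$. ∎

**Theorem 5.2 (Stability).** There is a table, with rational radii and chemical potentials, for which no crystal is stable. Moreover, given a table with rational radii and chemical potentials, and a crystal with rational $F$ and $L^\top L$, it is undecidable whether the crystal is stable.

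*Proof.* For the table of a tile set and a rational $\theta>0$, define the chemical potentials by
$$\sum_s\mu_s\lambda_s=6\lambda_H-\sum_{j=1}^{10}\theta^j\Lambda_j .$$
Their leading terms for $H,O,T,W,Z$ are $6,\theta,\theta^2,\theta^3,\theta^4$. So they are positive for small $\theta$.

Put $E=6/(4\sqrt2)>1$. Then $6\lambda_H=E(1-\Lambda_0)\le E-\Lambda_0$. For small $\theta$, Theorem 4.6(a) gives
$$\sum_s\mu_s\lambda_s\le E-\theta^{10}D/C.\tag{4}$$
The packings of Lemma 4.8(c) have value $E$. For an aperiodic tile set, a stable crystal would thus have $D=0$, and Lemma 4.7 would give a periodic tiling. This proves the first claim.

For the second claim, take a Turing machine. Let $\mathcal W$ consist of a blank tile and the usual tiles for a framed rectangle containing a halting computation on the empty input. The outside of the frame has the blank color. Each nonblank tile records whether it is in the left, middle or right part of its row, and whether it is in the top, middle or bottom part of its column. The colors enforce the order of these parts and their alignment between adjacent rows and columns. The single mark $M_1$ is the top left corner.

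Let $X$ be the crystal of the blank tiling, which has value $E$. Its guests are strictly smaller than their nominal radii, so we can compute a version of $X$ with rational $F$ and $L^\top L$. Now add $\theta^{11}\lambda^{(1)}$ to $\sum_s\mu_s\lambda_s$. The value of $X$ does not change.

If the machine halts, repeating its rectangle gives a crystal of value greater than $E$. So $X$ is unstable for every $\theta$.

Suppose the machine does not halt. We claim that $\lambda^{(1)}=O(D)$ in every stationary packing. From each marked sound anchor, walk down the left side of the frame to its bottom. From every anchor on that side, walk right to the end of its row. Stop any walk before it enters an unsound anchor.

These walks can be retraced: go left to the first left tile, then up to the first top tile. So no anchor is visited twice, whether from one mark or from different marks. By mass transport, almost surely each mark visits only finitely many anchors.

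If no walk from a mark stops early, commutation shows that the rows fit together into a valid framed rectangle. This is impossible, since the machine does not halt. Hence every mark visits an anchor with an unsound neighbor. Such anchors have intensity $O(D)$, so mass transport and (2) prove the claim.

By (4), $X$ is stable for all sufficiently small $\theta$. Thus the machine fails to halt exactly when, for some $\theta=2^{-k}$, the potentials are positive and $X$ is stable. An algorithm for stability would make non-halting recursively enumerable, a contradiction. ∎

**Theorem 5.3 (Lower bounds for EGNNs).**

(a) Consider deterministic predictors with $q,d,p,S\le\mathrm{poly}(n)$ and weights computable in time $\mathrm{poly}(n)$. For the table of Theorem 5.1, none computes $v^*(c)$ to within $2^{-n}$. Unless $\mathsf{EXP}=\mathsf{NEXP}$, none approximates to within $n^{-7}/3$ the least volume per atom of a crystal with the given $n$ atoms in its cell.

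(b) Let the feature of each atom be its radius, given with $O(\log n)$ bits. There is $\gamma>0$ such that every family of Boolean circuits deciding whether the formula crystallizes has size at least $2^{n^\gamma}$ for infinitely many $n$. This also holds for randomized circuits with error at most $1/3$. In particular, any such predictor has $qdpS\ge2^{n^{\Omega(1)}}$ for infinitely many $n$, whatever its weights.

*Proof.* The predictors in (a) run in time $\mathrm{poly}(n)$ by Fact 3.4. So (a) follows from Theorem 5.1(d) and (e).

For (b), Shannon's counting argument gives, for each large $k$, a Boolean function of $k$ bits that needs circuits of size at least $2^{k/2}$. The lexicographically first such functions define a decidable language. For an input $x$, build a machine with $O(|x|)$ states that halts exactly when $x$ is in this language.

Apply Fact 3.6, then Lemma 4.8 with no marks, and then Definition 4.4. In polynomial time, this produces a formula with $n=60m^3\le k^C$ atoms, whose radii have $O(\log n)$ bits. By Lemmas 4.7–4.9, its optimal volume is $v_0$, and it crystallizes exactly when the machine halts.

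Circuits of size $2^{n^\gamma}$ for all large $n$ would therefore decide the language in size $\mathrm{poly}(k)\,2^{k^{C\gamma}}$. This is impossible when $C\gamma<1$. Random bits can be fixed after polynomially many repetitions [AB09]. Fact 3.4 gives the statement about predictors. ∎

## 6 Conclusion

We have shown that one fixed mixture of hard spheres can carry out any computation, with the program supplied by the chemical formula. Structure prediction is therefore undecidable for this mixture, and accurate prediction of its optimal volume is intractable. With the species as input, stability is undecidable as well. These results give crystal problems that provably lie beyond the EGNNs of [CSZZ25], and polynomial increases in depth, width or precision do not bring them within reach.

The results concern the worst case, and our tables contain many species of nearly equal radius. They do not rule out useful prediction at constant accuracy. It remains to find how few species suffice, and whether the same phenomena occur in $\mathbb R^3$ when the volume fraction is maximized over all compositions.

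# Appendix

**Roadmap.** Appendix A proves Lemma 3.8. Appendix B proves Lemmas 4.1, 4.8 and 4.10.

## A Missing Proofs in Section 3

*Proof of Lemma 3.8.* Ignore the guests, and extend the hosts to a saturated packing. Put $g'=g$ on the original centers and $g'=g+4\sqrt2$ on the added ones. If $N_R$ is the number of hosts in $B(0,R)$, Fact 3.7(1) gives
$$\sum_{|x|\le R}g'(x)\le\tfrac43\pi R^3-4\sqrt2N_R+O(R^2).$$

We claim that there is $k=k(\eta)$ such that, if $g'<1/k$ at all centers in $B(x,k)$, then every point within distance $1$ of $x$ is $\eta$-good. Otherwise, take counterexamples at $x=0$ with $k\to\infty$, and pass to a locally convergent subsequence. No center in $B(0,k)$ is an added one. The limit is nonempty by saturation. By Fact 3.7(2), each of its balls has an fcc or hcp kissing arrangement. So the limit is a Barlow packing, a contradiction.

Hence the points within distance $1$ of a point that is not good are covered by balls of radius $k$ around the centers with $g'\ge1/k$. Their volume in $B(0,R-k)$ is at most $\frac43\pi k^4\sum_{|x|\le R}g'(x)$. Combine the two bounds, divide by $\frac43\pi R^3$, and let $R\to\infty$. The normalized volumes and counts are bounded, so Fatou's lemma gives the inequality in expectation. ∎

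## B Missing Proofs in Section 4

### B.1 Location of the Guests

**Lemma B.1 (Witness points).** Fix points $c_1,\dots,c_k$ and $p$, and let $x$ lie in the convex hull of the $c_i$. Then $|x-c_i|\le|p-c_i|$ for some $i$. If $p$ is interior to the hull and $|x-c_i|\ge|p-c_i|-\eta$ for all $i$, where $\eta\ge0$, then $|x-p|=O(\eta)$.

*Proof.* Write $x=\sum_i\theta_ic_i$ as a convex combination, and put $u=x-p$. The numbers
$$\Delta_i=|x-c_i|^2-|p-c_i|^2=|u|^2-2u\cdot(c_i-p)$$
satisfy $\sum_i\theta_i\Delta_i=-|u|^2$. This proves the first claim.

Under the second hypothesis, every $\Delta_i\ge-O(\eta)$. Hence $|u|^2=O(\eta)$, and then $u\cdot(c_i-p)\le O(\eta)$ for every $i$. Since $p$ is interior, one of these inner products is at least a fixed positive multiple of $|u|$. ∎

*Proof of Lemma 4.1.* Consider a cell whose vertices $c_i$ are the centers of balls of radii $r_i$. By Lemma B.1, a ball centered in the cell and disjoint from these balls has radius at most $\max_i(|p-c_i|-r_i)$, for any witness point $p$. We use the witnesses below. Here $W'$ is the mirror image of $W$ in the window, and $0$ is the center of the window, treated as a ball of radius zero.

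| Cell | Witness $p$ | Bound on the radius |
|---|---|---|
| octahedron | center of $O$ | $r_O$ |
| tetrahedron | center of $T$ | $r_T$ |
| $OB_1B_2B_3$ | center of $W$ | $r_W$ |
| $WTB_1B_2$ | center of $Z$ | $r_Z$ |
| $TB_1B_2B_3$ | $(0,0,0.03)$ | $0.156$ |
| $OWB_1B_2$ | $(0.25,0,-0.36)$ | $0.113$ |
| $WW'B_1B_2$ | $(0.15,0,0)$ | $0.095$ |
| $0TB_1B_2$ | $(0.085,0,0.08)$ | $0.118$ |

In the first four rows, the witness is interior to the cell. A ball whose radius is within $O(\eta)$ of the bound must then be centered within $O(\eta)$ of the witness. This remains true when the vertex balls are perturbed by $O(\eta)$.

Since $r_O>r_T>r_W>0.156$, items 1–3 follow in turn, by splitting each filled cell into the cones over its faces.

For item 4, divide space into bipyramids by joining each window to the centers of its two cells. Split each bipyramid around its axis.

- An OT bipyramid consists of three cells of type $OWB_1B_2$ and three of type $WTB_1B_2$. A $Z$ ball centered in it must be at a $Z$ site. This site is at distance less than $0.1$ from the window center.
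- An OO bipyramid consists of cells of types $OWB_1B_2$ and $WW'B_1B_2$. It contains no center of a $Z$ ball.
- A TT bipyramid consists of six cells of type $0TB_1B_2$. A $Z$ ball centered in it does not overlap the hosts or the $T$ balls. By Lemma B.1, its center is within $0.118$ of the window center.

Since $r_Z>0.123$, this proves item 4.

It remains to check the exact fcc arrangement. Each $O$ or $T$ ball lies in the interior of its cell, and a host meets only the cells of which its center is a vertex. Each $W$ ball lies in the interior of its cone $OB_1B_2B_3$, whose faces are at distance more than $0.22$ from its center.

Each $Z$ ball lies within $0.23$ of the window center. The boundary of the bipyramid is at distance $1/3$ from that point, and the $O$ ball is at distance more than $0.4$. The center of $Z$ is also strictly farther from $B_3$ than from $B_1$.

Finally, $W$ and $Z$ lie within $0.41$ of the window center, while all host centers other than $B_1,B_2,B_3$ are at distance more than $1.6$ from it. So there are no further contacts. ∎

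### B.2 Hiding the Frequencies

*Proof of Lemma 4.8.* **Part 1: A periodic graph.** Give each $x\in\mathbb Z^2$ a Boolean variable for each tile and a variable $Y_{x,j}$ for each mark. Write clauses saying that $x$ has exactly one tile, that this tile matches those at $x+e_1$ and $x+e_2$, and that $Y_{x,j}$ records membership in $M_j$.

Apply the standard reduction from satisfiability to $3$-coloring [GJS76]. Each $x$ receives a triangle $(\mathrm{true}_x,\mathrm{false}_x,\mathrm{base}_x)$. Each variable and its negation form a triangle with $\mathrm{base}_x$. Each clause receives a gadget that can be colored exactly when one of its literals has the color of true.

Join each of $\mathrm{true}_x,\mathrm{false}_x,\mathrm{base}_x$ to the two differently named vertices of this triple at $x+e_1$ and at $x+e_2$. This forces all the triples to be colored alike.

We obtain a periodic graph on $\mathbb Z^2\times[J]$, with $J=\mathrm{poly}(|\mathcal W|)$. Its proper colorings encode tilings, and every tiling gives a coloring by a fixed local rule. Call its edges and the pairs $\{Y_{x,j},\mathrm{true}_x\}$ *links*. The latter pairs are *probes*, and they impose no constraint.

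**Part 2: A layout.** Let $h$ be the number of translation classes of links. Take the least even $N>\max(J,h)$. Represent the vertex $(x,j)$ by the column $\{Nx+(j,j)\}\times[h]$ in $\mathbb Z^3$. Route each class of links at its own height.

A link from $(0,j)$ to $(0,j')$ follows the path $(j,j)\to(j',j)\to(j',j')$. A link from $(0,j)$ to $(e_1,j')$ follows
$$(j,j)\to(N,j)\to(N,j')\to(N+j',j'),$$
and links in direction $e_2$ are symmetric. The interiors of these paths avoid all columns and each other.

Dilate the layout by $5$, put $m=5N$, and repeat it vertically with period $m$. Cut each path at the middle edge of one dilated unit segment, and attach the two halves to their columns. Each vertex becomes a connected *wire*. A unit cube meets two wires only if it contains a cut edge, and then it meets no third wire.

**Part 3: The cube system.** A letter is a position modulo $m$, together with one of three colors if the position is on a wire. A pattern is a coloring of an even cube that is constant on each wire. If the cube contains the cut edge of a graph edge, the two colors must differ.

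Every edge of $\mathbb Z^3$ lies in an even cube. So a solution is exactly a proper coloring in each slab, and the decoding is local. This proves (a). For each mark, choose one even cube containing the cut edge of its probe. The probe patterns are those on this cube in which the two colors agree.

**Part 4: The weights.** Give each position total letter weight $2/m^3$, split equally among its letters. Give each even cube modulo $m$ total pattern weight $2/m^3$, also split equally, with one exception. On a cube containing the cut edge of probe $j$, each equal pair of colors gets the share $f_j/3$, and each unequal pair gets $(1-f_j)/6$. Every wire then has uniform marginal color, so the weights are balanced. Parts (b) and (d) follow.

Given a tiling, color successive slabs by the six color permutations of its coloring, in cyclic order. Over six slabs, each wire takes each color twice, and each graph edge takes each ordered pair of distinct colors once. Each probe is uniform over the equal pairs or over the unequal pairs, according to its mark. So the frequencies are exactly the weights above. Lemma 4.5 now gives (c), since a box of sides $mk,mk,6m$ accounts for $3m^3k^2$ even cubes. ∎

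### B.3 A Universal Tile Set

*Proof of Lemma 4.10.* We describe a finite alphabet with rules on $2\times2$ squares. The allowed squares, with their overlaps as colors, form the tile set $\mathcal U$.

**Part 1: The grid.** Each cell has three bits, which are constant along columns, rows and rising diagonals respectively. They say whether the corresponding line is *drawn*. No cell may lie on exactly two drawn lines.

We also require that, if $x<x'$ are consecutive drawn columns, then each row meets a drawn diagonal in $[x,x')$. One further bit enforces this, by recording whether a diagonal has been met since the last drawn column. The mark $M_1$ indicates a drawn column. The mark $M_2$ indicates a crossing of a drawn column and a drawn row.

Take a valid $R\times R$ array with $R\ge40\nu^4$. Let $a$ and $b$ be its fractions of drawn columns and rows. The average of $\Phi_\nu$ is $ab-2a/\nu+1/\nu^2$. If $a\le1/(4\nu)$, this is at least $1/(2\nu^2)$.

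Otherwise there are consecutive drawn columns $x$ and $x+d$ with $d\le8\nu$. A drawn diagonal meets the middle row between them. Following it to column $x$ gives a drawn row. The diagonals through the crossings of any drawn row with these two columns force drawn rows at distance $d$ above and below it. Two drawn rows at distance $d'<d$ would force a drawn column at $x+d'$.

So the drawn rows form one residue class modulo $d$ within the array. The same argument, applied to two consecutive drawn rows, gives this for the columns. Hence $a$ and $b$ are within $1/R$ of $1/d$, and the average of $\Phi_\nu$ is at least
$$(1/d-1/\nu)^2-5/R .$$
For $d\ne\nu$, this is at least $1/(4\nu^4)-1/(8\nu^4)=1/(8\nu^4)$. Under the hypothesis of (b), the array is therefore cut into $\nu\times\nu$ blocks. In each complete block, the left column, the bottom row and the main diagonal are the only drawn lines.

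**Part 2: The contents of a block.** One track holds a binary counter, with the least significant bit on the left. It equals $1$ in the bottom row and increases by one in each row, using carry bits. A second track, constant along the columns of the block, copies the top value $\nu$ to the bottom row.

Four more tracks, also constant along the columns of the block, hold arbitrary north, south, east and west words. The north word must equal the south word of the block above. The east and west words are copied, on the diagonal, to tracks that are constant along rows. The east word must then equal the west word of the block to the right.

The last track is the space-time diagram of a fixed deterministic one-tape machine. It starts in the bottom left corner, and no head may cross the boundary of the block. The machine reads a self-delimiting program from the low-order bits of $\nu$. It runs this program on the initial segments of the four words, of the length that the program specifies. The top row must be accepting, and an accepting configuration repeats.

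**Part 3: The choice of $\nu$.** For the program $\Pi$, this computation takes $\mathrm{poly}(|\Pi|,t)$ steps, regardless of the higher bits of $\nu$. Let the low-order bits of $\nu$ encode $\Pi$, and add one leading bit so that $\nu$ exceeds both this running time and $t$. Then $\nu\le2^{O(|\Pi|)}t^{O(1)}$.

A block can now be filled exactly when its four initial segments form a tile of $\mathcal W_\Pi$. This completes the proof of (b). For (a), pad the colors of each tile with zeros and use the resulting block. ∎
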